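# No Shortcut for Sparse PCA: Conditional Depth Lower Bounds for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can solve sparse principal component analysis (SPCA) by emulating the Truncated Power Method from a warm start, at a depth that grows polynomially with the ratio $\kappa$ of the top eigenvalue to the eigengap. For ordinary PCA this cost is avoidable, since repeated squaring makes the dependence on $\kappa$ logarithmic. In this work, we show that SPCA has no such shortcut, assuming the planted clique conjecture and a worst-case conjecture that long programs with little memory cannot be parallelized. We give an explicit task distribution with sparse components, small Gaussian noise and warm starts of constant overlap. On it, no polynomial-size, finite-precision Transformer with $\kappa^{1/2-\epsilon}$ layers improves that overlap by a constant, however it is trained. Here $\kappa$ is superpolylogarithmic and subpolynomial in the dimension, and the exponent $1/2$ is tight. The same bound holds for high-dimensional Gaussian samples if planted clique is replaced by the conjectured hardness of SPCA detection. The proof is a worst-case to average-case reduction that hides an arbitrary reversible program inside an SPCA instance.

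## 1 Introduction

Transformers can run statistical algorithms in their forward pass, spending one block of layers on each iteration [1, 10]. Liu, Chen and Wen [13] extended this approach to SPCA by emulating the Truncated Power Method (TPower) of Yuan and Zhang [21]. Their practical case for doing so is fast, parallel inference after a one-time training cost.

TPower takes on the order of $\kappa$ iterations, so the emulation is deep when eigenvalues are close. Does a network have to pay for these iterations? Transformers are known to shorten some recurrences exponentially [12]. The ordinary power method can be shortened too, because $\log_2\tau$ squarings replace $\tau$ iterations. Truncation breaks this identity, but a wide trained network might find a different shortcut. We show that, under hardness conjectures, none exists.

**Our Contributions.** We introduce a task distribution, the *hidden chain*, in which each block of features is correlated only with itself and the two adjacent blocks.

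- **A conditional depth lower bound.** Assume the planted clique conjecture and a sequential computation conjecture. For $\kappa$ between $(\log d)^{\omega(1)}$ and $d^{o(1)}$, every polynomial-size, finite-precision Transformer needs $\kappa^{1/2-o(1)}$ layers to improve on a warm start. This holds even when the restricted noise is smaller than the eigengap by any fixed power of $\kappa$. A version for i.i.d. samples assumes hardness of SPCA detection in place of planted clique.
- **A worst-case to average-case reduction.** The hidden chain contains no encoded computation. Nevertheless, under the planted clique conjecture alone, a shallow solver for it would parallelize every reversible program of suitable length and memory.
- **Tightness.** The hidden chain is solvable in $O(\sqrt\kappa)$ steps of multiplication and thresholding. For additive noise and sparsity $d^{o(1)}$, the lower bound holds to within a polylogarithmic factor of a noise level at which polylogarithmic depth suffices.

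An unconditional version of the lower bound would prove $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$.

### 1.1 Related Works

**SPCA algorithms and hardness.** TPower converges from a warm start [21], and restarts give global convergence at larger sample sizes [11]. Computational lower bounds [3, 6, 9] concern the time needed to detect or recover a component from scratch. We study the parallel time needed after a warm start has made the problem easy.

**Depth of Transformers.** Constant-depth Transformers can be simulated by shallow circuits [8, 17], and conditional logarithmic lower bounds are known for graph tasks [19]. Liu et al. [14] argue that many learning problems are inherently serial, while noting that their arguments are worst-case and do not exclude approximate solutions. The closest average-case result we know is due to Moitra, Mossel and Sandon [18], who exhibit an $\mathsf{NC}^1$-complete inference problem on trees. Our bound is superpolylogarithmic, and it applies to approximate recovery on a fixed distribution.

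**Cryptographic ideas.** The hidden chain resembles the time-lock puzzle of Mahmoody, Moran and Vadhan [16]. The plan of combining a garbled computation with a worst-case sequentiality assumption comes from Bitansky et al. [4]. Our task is to carry it out when the only available encryption is a sparse matrix plus Gaussian noise. We use consistency checks on bivariate polynomials, as in verifiable secret sharing [2], and tools from average-case reductions [6, 7, 15].

## 2 Preliminaries

### 2.1 Notation

All limits are as the dimension $d\to\infty$, and "whp" means with probability $1-o(1)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf 1_B$ for the indicator vector of $B$. The symmetric matrix $\boldsymbol W$ has independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. Two sequences of distributions are *indistinguishable* if every family of $\mathrm{poly}(d)$-size circuits accepts them with probabilities that differ by $o(1)$.

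### 2.2 Transformer Architecture

A *solver* is a randomized Boolean circuit with fan-in two and size $\mathrm{poly}(d)$. It reads $\mathrm{poly}(d)$ binary digits of each real input and outputs a fixed-point vector $\hat{\boldsymbol v}\in\mathbb R^d$. It may depend arbitrarily on the task distribution, so any amount of training is allowed.

A Transformer is *polynomial-size* if its number of tokens, width, number of heads, number of layers and bits of precision are all $\mathrm{poly}(d)$. A ReLU layer of the kind used in [13] consists of sums, products and comparisons, so it has Boolean depth $O(\log d)$. Softmax, normalization and hard thresholding have polylogarithmic depth as well (see [8]). Hence a polynomial-size Transformer with $L$ layers is a solver of depth $L\,\mathrm{polylog}(d)$. We use no other property of the architecture.

### 2.3 SPCA and TPower

As in [13, 21], let $\boldsymbol A=\boldsymbol A^*+\boldsymbol E$, where $\boldsymbol A^*\succeq0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and its leading unit eigenvectors $\boldsymbol v_1^*,\dots,\boldsymbol v_k^*$ are $\bar r$-sparse. The noise is measured by
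$$\rho(\boldsymbol E,s)=\max_{\|\boldsymbol v\|=1,\ \|\boldsymbol v\|_0\le s}|\boldsymbol v^\top\boldsymbol E\boldsymbol v|.$$
Let $\Delta_j$ be the distance from $\lambda_j$ to the nearest other eigenvalue. Put $\Delta=\min_{j\le k}\Delta_j$, $\kappa_j=\lambda_1/\Delta_j$ and $\kappa=\lambda_1/\Delta$.

TPower repeatedly replaces $\boldsymbol v$ by the normalization of $\mathrm{Trunc}_r(\boldsymbol A\boldsymbol v)$, where $\mathrm{Trunc}_r$ keeps the $r$ entries of largest magnitude. Its guarantee requires a warm start and $\rho(\boldsymbol E,s)$ small compared with $\Delta$, for some $s=\mathrm{poly}(\kappa)\,\bar r$.

## 3 The Hidden Chain

Fix $\beta\in(0,1/4)$. The chain length $T$ (even), the signal level $R$ and the block size $n$ are integers satisfying
$$T=(\log d)^{\omega(1)},\qquad T^6\le R\le d^{o(1)},\qquad R\log^6d\le n\le d^{1/2-\beta}.\tag{1}$$
Put $N=Rn$, $\bar r=2Tn$ and $k=T$. Let $q$ be the power of two in $[R^2,2R^2)$. Let $\boldsymbol J$ be the $T\times T$ tridiagonal matrix with $2$ on the diagonal and $1$ next to it.

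A *slot* is a pair $\sigma=(t,a)\in[T]\times\mathbb F_q$, and $t$ is its *level*. Each coordinate $i\in[d]$ independently receives at most one slot, each slot having probability $n/(qd)$. Let $B_\sigma$ be the set of coordinates with slot $\sigma$, and let $B_t$ be the set of those at level $t$. Define
$$\boldsymbol C=\frac1n\sum_{t,t'}J_{tt'}\mathbf 1_{B_t}\mathbf 1_{B_{t'}}^\top .$$

1. *Model G (Gaussian noise).* Here $\boldsymbol A^*=\boldsymbol C$, and the data is $\boldsymbol A=\boldsymbol A^*+\boldsymbol W/\sqrt N$.
2. *Model S (samples).* Here we also require $n\ge d^\beta$, and
$$\boldsymbol A^*=\boldsymbol I+\boldsymbol C+\frac{4q}{n}\sum_\sigma\mathbf 1_{B_\sigma}\mathbf 1_{B_\sigma}^\top .$$
The data is $\boldsymbol X\in\mathbb R^{d\times N}$ with i.i.d. $\mathcal N(0,\boldsymbol A^*)$ columns, and $\boldsymbol A=\boldsymbol X\boldsymbol X^\top/N$. Note that $N\ll d$.

The solver receives the data and the first half of the chain, $B_1,\dots,B_{T/2}$. Set
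$$\boldsymbol\phi_j=\sqrt{\frac{2}{n(T+1)}}\sum_{t=1}^T\sin\Big(\frac{\pi jt}{T+1}\Big)\mathbf 1_{B_t}.$$
The *warm start* $\boldsymbol u_j$ is the normalized restriction of $\boldsymbol\phi_j$ to the first half. The solver can compute it in polylogarithmic depth.

**Proposition 3.1 (Regularity).** *In both models the following hold whp.*

1. *The top $T$ eigenvectors are supported on $\bigcup_tB_t$, which has at most $\bar r$ elements. Moreover $\lambda_1\asymp1$, $\kappa\asymp T^2$, and $\kappa_j\asymp T^2/j$ for $j\le T/2$.*
2. *With suitable signs, $\|\boldsymbol v_j^*-\boldsymbol\phi_j\|=O(1/T)$ and $\langle\boldsymbol u_j,\boldsymbol v_j^*\rangle=1/\sqrt2+O(1/T)$ for all $j\le T$.*
3. *We have $\rho(\boldsymbol E,\bar r)=o(\Delta)$. If $R\ge T^{6c+6}$ for a constant $c>0$, then $\rho(\boldsymbol E,\kappa^c\bar r)\le\kappa^{-c}\Delta$.*

**Remark 1.** In Model G, $\boldsymbol A^*$ has low rank and separated nonzero eigenvalues, as in [13], but $\boldsymbol A$ is indefinite. In Model S, $\boldsymbol A$ is a sample covariance matrix and $\boldsymbol A^*$ has full rank, as in [21].

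## 4 Theoretical Results

We use three conjectures, stated precisely in Appendix A.1. Conjecture A is planted clique, and it is used for Model G. Conjecture B is the hardness of SPCA detection, and it is used for Model S.

Conjecture C concerns the problem $\mathrm{Eval}(w,h)$. Its input is a state of $w$ bits and a list of $h$ Toffoli gates, each of which adds the product of two bits to a third modulo 2. Its output is the first bit of the final state. The conjecture says that long programs need depth $h^{1-o(1)}$ at size $2^{o(w)}$.

### 4.1 Depth Lower Bound

**Theorem 4.1 (No shortcut).** *Assume Conjectures A and C in Model G, or Conjectures B and C in Model S. Fix $\epsilon,\delta>0$. On the hidden chain with parameters (1), every solver of depth at most $T^{1-\epsilon}$ satisfies, whp,*
$$\max_{j\le T}|\langle\hat{\boldsymbol v},\boldsymbol v_j^*\rangle|\le\Big(\frac1{\sqrt2}+\delta\Big)\|\hat{\boldsymbol v}\|.$$

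A shallow solver therefore does essentially no better than returning its warm start.

**Corollary 4.1.1 (Transformers).** *Under the same assumptions, consider a polynomial-size Transformer with arbitrary weights.*

1. *To improve the overlap with $\boldsymbol v_1^*$ by a constant, with constant probability, it needs $\kappa^{1/2-o(1)}$ layers. For $\boldsymbol v_j^*$ with $j\le T/2$, it needs $(j\kappa_j)^{1/2-o(1)}$ layers.*
2. *If it has at most $\kappa^{1/2-\epsilon}$ layers and its normalized output $\hat{\boldsymbol v}$ is $\bar r$-sparse, then whp its unsupervised SPCA loss satisfies*
$$\max_{\|\boldsymbol v\|=1,\ \|\boldsymbol v\|_0\le\bar r}\boldsymbol v^\top\boldsymbol A\boldsymbol v-\hat{\boldsymbol v}^\top\boldsymbol A\hat{\boldsymbol v}\ge\Delta/3 .$$

Both statements follow from a reduction that does not use Conjecture C.

**Theorem 4.2 (Worst-case to average-case reduction).** *Assume Conjecture A in Model G, or Conjecture B in Model S, with parameters (1). There is $w\asymp\log^2d/\log R$ with the following property. Fix $\delta>0$, and let $h\ge1$ satisfy $T_1:=T/2+2h+1<T$. Suppose that, with probability at least $\delta$, a solver of depth $L$ outputs a nonzero vector with at least a $\delta$ fraction of its squared norm on $\bigcup_{t>T_1}B_t$. Then, for large $d$, $\mathrm{Eval}(w,h)$ is computed on all inputs by a circuit of size $\mathrm{poly}(d)=2^{o(w)}$ and depth $L+O(\log d)$.*

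**Proof sketch.** We encode each state of the program as a symmetric bivariate polynomial of low degree. We build a graph whose vertices at level $t$ are claims about three rows of that polynomial, and we join consistent claims. The graph can be built without running the program.

The true claims form a copy of the chain. A false claim is consistent with only $O(\log d)$ true ones, because distinct low-degree polynomials rarely agree. We plant the whole graph in noise. The links from false claims to true claims are statistically invisible, and the planted clique conjecture hides the links among false claims. The solver therefore behaves as it does on a hidden chain. By locating the far end of the chain, it reveals the output of the program.

### 4.2 Matching Upper Bounds

The following upper bounds are routine, and the second is Chebyshev acceleration (see [20]) with truncation. We include them to show that the exponent $1/2$ is correct.

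**Proposition 4.3.**

1. *In both models, a solver of depth $O(T\log d)=O(\sqrt\kappa\log d)$ recovers all the sets $B_t$ whp, and hence all top $T$ components up to error $O(1/T)$.*
2. *Let $\boldsymbol A^*\succeq0$ be any matrix with at most $r$ nonzero rows, and let $\boldsymbol u$ be an $r$-sparse unit vector with $\langle\boldsymbol u,\boldsymbol v_1^*\rangle\ge1/2$. Given $\lambda\in[\lambda_1-3\Delta/4,\lambda_1-\Delta/4]$, iterate*
$$\boldsymbol x_{-1}=0,\qquad\boldsymbol x_0=\boldsymbol u,\qquad\boldsymbol x_{t+1}=\tfrac2\lambda\mathrm{Trunc}_r(\boldsymbol A\boldsymbol x_t)-\boldsymbol x_{t-1}.$$
*For $\epsilon\le1/2$ and some $\tau=O(\sqrt\kappa\log(1/\epsilon))$, a multiple of $\boldsymbol x_\tau$ is within $O\big(\epsilon+\Delta^{-1}\rho(\boldsymbol E,(\tau+2)r)\log(1/\epsilon)\big)$ of $\boldsymbol v_1^*$.*

**Example 4.1 (Noise versus depth).** Take Model G with $n=d^{o(1)}$ and $T=n^{o(1)}$. Theorem 4.1 applies whenever $T^6n\le N\le n^2/\log^6d$, that is, for effective sample sizes from $\bar r^{1+o(1)}$ to $\bar r^{2-o(1)}$. Once $N\ge Cn^2\log d$ for a large constant $C$, the diagonal of $\boldsymbol A$ reveals the support. Repeated squaring on that support then finds $\boldsymbol v_1^*$ in polylogarithmic depth.

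## 5 Conclusion

Under the stated conjectures, a warm start makes SPCA efficiently solvable but leaves it inherently sequential. Neither polynomial width nor training can replace depth $\kappa^{1/2-o(1)}$. The result does not cover a single spike, a constant eigengap or exact real arithmetic. It remains open whether $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$ can replace Conjecture C in a superpolylogarithmic bound, and whether Model S can be based on planted clique.

## References

[1] Bai, Y., Chen, F., Wang, H., Xiong, C., and Mei, S. (2023). Transformers as statisticians. *NeurIPS*.

[2] Ben-Or, M., Goldwasser, S., and Wigderson, A. (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*.

[3] Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

[4] Bitansky, N., Goldwasser, S., Jain, A., Paneth, O., Vaikuntanathan, V., and Waters, B. (2016). Time-lock puzzles from randomized encodings. *ITCS*.

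[5] Boneh, D., Bonneau, J., Bünz, B., and Fisch, B. (2018). Verifiable delay functions. *CRYPTO*.

[6] Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

[7] Brennan, M., Bresler, G., and Huleihel, W. (2019). Universality of computational lower bounds for submatrix detection. *COLT*.

[8] Chiang, D. (2025). Transformers in uniform $\mathsf{TC}^0$. *TMLR*.

[9] Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Subexponential-time algorithms for sparse PCA. *arXiv:1907.11635*.

[10] He, Y., Cao, Y., Chen, H.-Y., Wu, D., Fan, J., and Liu, H. (2025). Learning spectral methods by Transformers. *arXiv:2501.01312*.

[11] Kumar, S., Sarkar, P., Tian, K., and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. *arXiv:2603.02607*.

[12] Liu, B., Ash, J. T., Goel, S., Krishnamurthy, A., and Zhang, C. (2023). Transformers learn shortcuts to automata. *ICLR*.

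[13] Liu, Q., Chen, Y., and Wen, C. (2026). Transformers as provable approximators of sparse principal component analysis. *STAI-X*.

[14] Liu, Y., Preechakul, K., Kuwaranancharoen, K., and Bai, Y. (2025). The serial scaling hypothesis. *arXiv:2507.12549*.

[15] Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43(3):1089–1116.

[16] Mahmoody, M., Moran, T., and Vadhan, S. (2011). Time-lock puzzles in the random oracle model. *CRYPTO*.

[17] Merrill, W. and Sabharwal, A. (2023). The parallelism tradeoff: Limitations of log-precision Transformers. *TACL*.

[18] Moitra, A., Mossel, E., and Sandon, C. (2020). Parallels between phase transitions and circuit complexity? *COLT*.

[19] Sanford, C., Hsu, D., and Telgarsky, M. (2024). Transformers, parallel computation, and logarithmic depth. *ICML*.

[20] Xu, P., He, B., De Sa, C., Mitliagkas, I., and Ré, C. (2018). Accelerated stochastic power iteration. *AISTATS*.

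[21] Yuan, X. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *JMLR*, 14:899–925.

## A Theoretical Appendix

### A.1 Auxiliary Variables and Key Assumptions

**Auxiliary variables.** Set
$$D=\Big\lfloor\frac{\beta\log d}{10\log q}\Big\rfloor,\qquad w=\frac{D(D+1)}2\log_2q-3,\qquad F=Tq^{3D+1},\qquad p=\frac{nF}{qd}.$$
By (1), $D\to\infty$, and for large $d$,
$$D\le\log d\le q,\qquad\log d\ll w\le\log^2d,\qquad F\le q^{5D}\le d^{\beta/2},\qquad2p\le d^{-1/2-\beta/2}.\tag{2}$$

**Key assumptions.** In Conjectures A and B, $c>0$ is any constant, and $\boldsymbol b\in\{0,1\}^d$ has i.i.d. entries with mean at most $d^{-1/2-c}$.

- **Conjecture A (Planted clique).** The random graph $G(d,1/2)$ is indistinguishable from the same graph with a clique added on the support of $\boldsymbol b$.
- **Conjecture B (SPCA detection).** If $N'\le\mathrm{poly}(d)$, $\alpha>0$ and $N'\alpha^2\le d^{-c}$, then $N'$ samples from $\mathcal N(0,\boldsymbol I+\alpha\boldsymbol b\boldsymbol b^\top)$ are indistinguishable from $N'$ samples from $\mathcal N(0,\boldsymbol I)$.
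- **Conjecture C (Sequential computation).** If $w\to\infty$ and $w^{\omega(1)}\le h\le2^{o(w)}$, then circuits of size $2^{o(w)}$ for $\mathrm{Eval}(w,h)$ have depth at least $h^{1-o(1)}$.

**Justifications.** Conjecture A is the usual one, stated for circuits. For a spike of sparsity $r$ and strength $\theta=\alpha r$, Conjecture B is the familiar hardness condition $N'\theta^2\ll r^2$ [3, 9]. We need it for $\theta\gg1$, where we know no reduction from Conjecture A.

Conjecture C is a worst-case analogue, for reversible programs, of the iterated sequential function assumption in [5]. If it failed, long iterations of every efficient in-place permutation could be sped up polynomially. When $R=2^{(\log d)^{o(1)}}$, we only use it against size $2^{w^{1/2+o(1)}}$.

### A.2 Proof of Theorem 4.2

Fix an input of $\mathrm{Eval}(w,h)$, and let $y$ be its answer.

**Step 1. Padding the program.** Add three wires `out`, `zero` and `one`, initialized to $0,0,1$. The *idle* gate has controls `out` and `zero` and target `one`, so it changes nothing. Form a program of $T$ gates, consisting in order of:

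- $T/2$ idle gates;
- the $h$ given gates;
- a gate with controls wire 1 and `one`, and target `out`;
- the given gates in reverse order;
- $T-T_1$ idle gates.

At levels $t\le T/2$ the state is the initial one. At levels $t>T_1$ it is the initial state with `out` set to $y$.

**Step 2. Planting the program.** Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $D$. A *vertex* is an element $(t,a,f)$ of $\mathcal V=[T]\times\mathbb F_q\times\mathcal P^3$, and its slot is $(t,a)$. Thus $|\mathcal V|=F$.

**Lemma A.1 (Encoding).** *A program of $T$ gates on $w+3$ wires determines vectors $\boldsymbol\psi_x$, $x\in\mathcal V$, in a fixed Euclidean space. Together with an initial state, it determines a set $\mathcal A$ of active vertices, one in each slot. Let $\boldsymbol K$ be the Gram matrix of the vectors, and let $\boldsymbol M=\boldsymbol K-4q\boldsymbol I$. Then:*

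*(a) The entries of $\boldsymbol M$ lie in $[0,4D]$, and its diagonal entries are $2$. For active $x,x'$ at levels $t,t'$, we have $M_{xx'}=J_{tt'}$.*

*(b) If $x\notin\mathcal A$, then $\sum_{x'\in\mathcal A}M_{xx'}\le8D$.*

*(c) For $x$ at level $t$, the vector $\boldsymbol\psi_x$ depends on the program only through gates $t-1,t,t+1$.*

*(d) For a fixed gate $t$, the active vertex in slot $(t,a)$ is an $\mathbb F_2$-linear function of the state before that gate. It determines the values of both control wires.*

For each $i\in[d]$, independently draw a uniform *type* $\xi_i\in\mathcal V$ and a bit $b_i\sim\mathrm{Bernoulli}(p)$. Coordinate $i$ receives the slot of $\xi_i$ if $b_i=1$ and $\xi_i\in\mathcal A$, and no slot otherwise. The *real experiment* has the following data.

- In Model G, $A_{ii'}=b_ib_{i'}M_{\xi_i\xi_{i'}}/n+W_{ii'}/\sqrt N$.
- In Model S, row $i$ of $\boldsymbol X$ is $\boldsymbol Z_i+b_i\boldsymbol S_{\xi_i}/\sqrt n$. Here $\boldsymbol S_x=\boldsymbol\psi_x^\top\boldsymbol G$, and $\boldsymbol Z,\boldsymbol G$ are independent standard Gaussian matrices with $N$ columns.

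The *ideal experiment* is the same, with $b_i$ replaced by $b_i\mathbf 1\{\xi_i\in\mathcal A\}$. Each slot has probability $p/F=n/(qd)$. By Lemma A.1(a), the slots and data of the ideal experiment are therefore exactly a hidden chain.

**Lemma A.2 (Hiding).** *Under Conjecture A in Model G, or Conjecture B in Model S, the triples (types, slots, data) of the two experiments are indistinguishable, for every sequence of inputs to $\mathrm{Eval}$.*

**Step 3. Reading the answer.** For $z\in\{0,1\}$, let $\mathcal A_z$ be the set of vertices at levels $t>T_1$ that would be active if $y=z$. These two sets are disjoint by Lemma A.1(d), since `out` controls the idle gate.

Run the solver on the data and $B_1,\dots,B_{T/2}$. Accept if $\hat{\boldsymbol v}\ne0$ and
$$\sum_{i:\ \xi_i\in\mathcal A_1}\hat v_i^2\ge\delta\|\hat{\boldsymbol v}\|^2.$$
We may assume that $\delta$ is rational. Consider first the ideal experiment.

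If $y=1$, every coordinate of $\bigcup_{t>T_1}B_t$ has its type in $\mathcal A_1$. The test accepts with probability at least $\delta$.

If $y=0$, no coordinate with a slot has its type in $\mathcal A_1$. Given the slots, the types of the other coordinates are independent of $\hat{\boldsymbol v}$. Each lies in $\mathcal A_1$ with probability at most
$$\frac{Tq/F}{1-Tn/d}\le2q^{-3D}.$$
By Markov's inequality, the test accepts with probability at most $2q^{-3D}/\delta=o(1)$.

The test has polynomial size. By Lemma A.2, in the real experiment it accepts with probability at least $\delta-o(1)$ if $y=1$, and $o(1)$ if $y=0$. These bounds are uniform over inputs, because the lemma applies to the worst input for each $d$.

**Step 4. Building the circuit.** Run $d^2$ independent copies of the real experiment and its test. Accept if at least a $\delta/2$ fraction accept. An input to $\mathrm{Eval}$ has fewer than $d$ bits, and the underlying random variables do not depend on it. By Hoeffding's inequality and a union bound, one value of all the randomness gives the right answer on every input. Hard-wire that value.

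By Lemma A.1(c), each data entry is now a function of at most six gates, which take $O(\log w)$ bits to describe. Its digits are given by lookup tables of size $\mathrm{poly}(w)$.

By Step 1 and Lemma A.1(d), membership of $i$ in $B_1,\dots,B_{T/2}$, and of $\xi_i$ in $\mathcal A_1$, is decided by parities of the initial bits followed by an equality test. These computations, the tests and the final count all have polynomial size and depth $O(\log d)$. The copies of the solver run in parallel, so the total depth is $L+O(\log d)$. □

### A.3 Proofs of Theorem 4.1 and Corollary 4.1.1

We may assume $\delta<1$. Let $h=\lfloor\delta^2T/40\rfloor$. By Proposition 3.1, whp each $\boldsymbol v_j^*$ has norm $1/\sqrt2+o(1)$ on levels $t\le T/2$. On levels $T/2<t\le T_1$, its norm is at most
$$\sqrt{2(2h+1)/T}+o(1)\le\delta/3 .$$
By Cauchy–Schwarz, a unit vector with overlap above $1/\sqrt2+\delta$ then has norm at least $\delta/2$ on levels $t>T_1$.

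If the theorem fails, this happens with probability bounded below for infinitely many $d$. Theorem 4.2, applied along these $d$, gives circuits for $\mathrm{Eval}(w,h)$ of size $2^{o(w)}$ and depth $T^{1-\epsilon}+O(\log d)\le h^{1-\Omega(1)}$. By (1) and (2), $w^{\omega(1)}\le h\le2^{o(w)}$. This contradicts Conjecture C.

Part 1 of the corollary follows from Section 2.2, since $\mathrm{polylog}(d)=T^{o(1)}$ and $T\asymp\sqrt\kappa\asymp\sqrt{j\kappa_j}$. For part 2, compare $\hat{\boldsymbol v}$ with $\boldsymbol v_1^*$. The loss is at least
$$\Delta\big(1-\langle\hat{\boldsymbol v},\boldsymbol v_1^*\rangle^2\big)-2\rho(\boldsymbol E,\bar r),$$
which exceeds $\Delta/3$ whp by the theorem with $\delta=1/20$. □

### A.4 Proof of Lemma A.1

**States as polynomials.** Fix $H\subset\mathbb F_q$ with $|H|=D$, and fix a basis of $\mathbb F_q$ over $\mathbb F_2$. A symmetric array $H\times H\to\mathbb F_q$ holds exactly $w+3$ bits. Assign each wire to one bit of one cell, and fix a row containing that cell.

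By interpolation, a state corresponds linearly to a symmetric polynomial $P$ of degree less than $D$ in each variable. Let $P_t$ encode the state after $t$ gates. Let $Q_t$ encode the state in which only the target of gate $t$ equals $1$.

**Active vertices.** For a slot $(t,a)$, put $z_0=a$, and let $z_1,z_2\in H$ be the rows of the two controls of gate $t$. Its active vertex is the triple $f=(f_0,f_1,f_2)$ with
$$f_l=P_{t-1}(z_l,\cdot),\qquad l=0,1,2 .$$
This proves (d).

For an arbitrary triple $f$, read the two control bits from the appropriate values of $f_1$ and $f_2$, and let $\chi(f)$ be their product. Define
$$f_l^+=f_l+\chi(f)\,Q_t(z_l,\cdot).$$
The target differs from both controls, so $\chi(f^+)=\chi(f)$. In characteristic two, $f\mapsto f^+$ is therefore an involution. It sends the active triple to $(P_t(z_l,\cdot))_l$.

**Messages.** Call two distinct slots *neighbors* if their levels differ by at most one. Order each such pair as $\sigma=(t,a)$, $\sigma'=(t',a')$ with $t\le t'$, breaking ties in a fixed way. Let $z_l$ and $z_l'$ be their rows.

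Each vertex $(\sigma,f)$ or $(\sigma',g)$ has a *message* in $\mathbb F_q^6$ for this pair. These are, respectively,
$$\big(\tilde f_l(a'),\ \tilde f_0(z'_l)\big)_{l=0,1,2}\qquad\text{and}\qquad\big(g_0(z_l),\ g_l(a)\big)_{l=0,1,2},$$
where $\tilde f=f$ if $t'=t$, and $\tilde f=f^+$ if $t'=t+1$. The messages have two properties.

(i) *The two active vertices have equal messages.* With $P=P_{t'-1}$, both messages are $(P(z_l,a'),P(a,z_l'))_l$, by the symmetry of $P$.

(ii) *Two distinct vertices in one slot have equal messages for fewer than $D$ neighbors at each level.* Their triples differ, and so do the images of those triples under $f\mapsto f^+$. A message contains the values of all three relevant polynomials at the neighbor's field element. Distinct members of $\mathcal P$ agree at fewer than $D$ points.

**Vectors.** Take orthonormal vectors $\boldsymbol e_{\{\sigma,\sigma'\},m}$, indexed by pairs of neighbors and messages, and further orthonormal vectors $\boldsymbol e_x$, indexed by vertices. For $x$ in slot $\sigma$ at level $t$, set
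$$\boldsymbol\psi_x=\sum_{\sigma'}\sqrt{J_{tt'}}\;\boldsymbol e_{\{\sigma,\sigma'\},\,m(x,\sigma')}+c_x\boldsymbol e_x .$$
The sum is over the neighbors $\sigma'$ of $\sigma$. Here $t'$ is the level of $\sigma'$, and $m(x,\sigma')$ is the message of $x$ for that pair. The sum has squared norm at most $4q-2$, and we choose $c_x>0$ so that $\|\boldsymbol\psi_x\|^2=4q+2$. This gives (c) and $M_{xx}=2$.

For vertices in neighboring slots, $M_{xx'}$ equals $J_{tt'}$ if their messages agree, and $0$ otherwise. For distinct vertices in one slot, (ii) gives $M_{xx'}\le(1+2+1)D$. All other off-diagonal entries vanish. Together with (i), this proves (a).

Finally, let $x$ be inactive, and let $x^\circ$ be the active vertex in its slot. By (i), $x$ agrees with the active vertex of a neighboring slot exactly when $x$ and $x^\circ$ have the same message for that pair. By (ii), these active vertices contribute at most $4D$ to the sum in (b). The vertex $x^\circ$ contributes at most $4D$ more. □

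### A.5 Proof of Lemma A.2

We use the following form of the rejection kernels in [6, 15].

**Lemma A.3.** *If $\|\boldsymbol\mu\|\le1/\log d$, there is an efficient randomized map $\mathcal K_{\boldsymbol\mu}$ that sends the bit $1$ to $\mathcal N(\boldsymbol\mu,\boldsymbol I)$, and a fair bit to within total variation $d^{-3}$ of $\mathcal N(0,\boldsymbol I)$, for large $d$.*

*Proof.* Let $\varphi_{\boldsymbol\mu}$ be the density of $\mathcal N(\boldsymbol\mu,\boldsymbol I)$. On input $0$, sample from the density proportional to $(2\varphi_0-\varphi_{\boldsymbol\mu})_+$. Rejection sampling from $\varphi_0$ does this with acceptance probability at least $1/2$, so $d$ trials suffice. Up to a further $2^{-d}$, the error for a fair bit is at most
$$\int(\varphi_{\boldsymbol\mu}-2\varphi_0)_+\le\mathbb P\Big(\|\boldsymbol\mu\|\,\mathcal N(0,1)+\tfrac12\|\boldsymbol\mu\|^2>\ln2\Big)=e^{-\Omega(\log^2d)}.\qquad\square$$

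We turn a challenge for Conjecture A or B, with planting density $2p$, into a sample of (types, slots, data). Up to $o(1)$ in total variation, a planted challenge gives the real experiment and a null challenge gives the ideal one. This transformation need not be shallow, so it may know $\mathcal A$ and $\boldsymbol K$.

**Marking the challenge.** As in the diagonal planting of [7], draw fair bits $m_1,\dots,m_d$. Replace all challenge data involving an index with $m_i=0$ by fresh null data. In the null case, the result is null data together with independent fair marks.

In the planted case, the new planted vector $\boldsymbol b$ has i.i.d. $\mathrm{Bernoulli}(p)$ entries. Given $\boldsymbol b$, the marks are independent of the data. We have $m_i=1$ when $b_i=1$, and the remaining marks are i.i.d. with mean $(1/2-p)/(1-p)$. Treating them as fair costs $O(p\sqrt d)=o(1)$ in total variation.

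Now draw the types, and let $I=\{i:\xi_i\notin\mathcal A\}$. We use the challenge only on $I$. For $i\notin I$ we draw fresh bits $b_i$, which determines all the slots. Write $B=\bigcup_tB_t$.

**Model G.** We generate $\boldsymbol Y=\sqrt N\boldsymbol A$. In the real experiment,
$$Y_{ii'}=\gamma\,b_ib_{i'}M_{\xi_i\xi_{i'}}+W_{ii'},\qquad\gamma=\sqrt{R/n}\le\log^{-3}d .$$
Entries with both indices outside $I$ are generated directly. Entries with an index outside $I\cup B$ are pure noise.

For distinct $i,i'\in I$, apply Lemma A.3 to the edge bit $\{i,i'\}$, with shift $\gamma M_{\xi_i\xi_{i'}}\le4D\gamma\le1/\log d$.

For $i\in I$, generate the vector $\big(Y_{ii}/\sqrt2,\,(Y_{ii'})_{i'\in B}\big)$ as $\mathcal K_{\boldsymbol\mu_i}(m_i)$, where
$$\boldsymbol\mu_i=\gamma\big(\sqrt2,\ (M_{\xi_i\xi_{i'}})_{i'\in B}\big).$$
Whp every slot has $O(n/q+\log d)$ coordinates. Lemma A.1(b) and $\gamma^2n/q\le1/R$ then give
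$$\|\boldsymbol\mu_i\|^2=O\big(\gamma^2D^2(n/q+\log d)\big)=O(\log^{-3}d),$$
so Lemma A.3 applies.

Condition on the types and all the $b_i$. In the planted case, the bit fed to a kernel is forced to be $1$ exactly when the real experiment contains that kernel's shift. All other bits are independent and fair. In the null case, all bits are fair. There are at most $d^2$ kernels, so the total error is $o(1)$.

**Model S.** Use a challenge with $N'=FN$ and $\alpha=2(4q+2)/n$. Conjecture B applies, since
$$N'\alpha^2=O(FRq^2/n)\le d^{-\beta/2+o(1)}.$$
Split the samples into $F$ batches of size $N$. In the planted case, row $i$ of batch $l$ is
$$\boldsymbol Y_i^{(l)}=\boldsymbol Z_i^{(l)}+\sqrt\alpha\,b_i\boldsymbol g_l,$$
where all the $\boldsymbol Z_i^{(l)}$ and $\boldsymbol g_l$ are independent standard Gaussian vectors.

In the real experiment, the columns of $\boldsymbol S$ are i.i.d. $\mathcal N(0,\boldsymbol K)$. Sample the active rows $\boldsymbol S_{\mathcal A}$ directly, and use them to generate the rows of $\boldsymbol X$ outside $I$. Given $\boldsymbol S_{\mathcal A}$, the inactive rows are jointly distributed as
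$$\boldsymbol S_x=\boldsymbol\mu_x+\sum_{l\le F}\Gamma_{xl}\boldsymbol g_l,\qquad\boldsymbol\mu_x=\boldsymbol K_{x\mathcal A}\boldsymbol K_{\mathcal A\mathcal A}^{-1}\boldsymbol S_{\mathcal A}.$$
Here $\boldsymbol\Gamma\boldsymbol\Gamma^\top$ is the Schur complement of $\boldsymbol K_{\mathcal A\mathcal A}$, so each row of $\boldsymbol\Gamma$ has squared norm at most $4q+2$.

By Lemma A.1(a), $\boldsymbol K_{\mathcal A\mathcal A}\succeq4q\boldsymbol I$. By part (b), the entries of $\boldsymbol\mu_x$ are i.i.d. centered Gaussians of variance at most $(8D)^2/(4q)$. Hence whp, for all inactive $x$,
$$\frac2n\|\boldsymbol\mu_x\|^2\le\frac{64D^2R}{q}\le\log^{-2}d .$$

For $i\in I$ of type $x$, set
$$\boldsymbol X_i=\frac1{\sqrt2}\Big(\mathcal K_{\sqrt{2/n}\,\boldsymbol\mu_x}(m_i)+\sum_l\frac{\Gamma_{xl}}{\sqrt{4q+2}}\boldsymbol Y_i^{(l)}+c'_x\boldsymbol Z_i'\Big),\qquad(c_x')^2=1-\frac{\sum_l\Gamma_{xl}^2}{4q+2},$$
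with fresh standard Gaussian vectors $\boldsymbol Z_i'$. Up to the kernel errors, in the planted case this is $b_i\boldsymbol S_x/\sqrt n$ plus independent standard Gaussian noise. In the null case it is independent standard Gaussian noise.

**Precision.** In both models, the required constants are hard-wired, and the calculations are done with polynomially many extra digits. The target entries have densities bounded by $\mathrm{poly}(d)$. Hence whp rounding changes none of the digits read by a given distinguishing circuit. Composing that circuit with our transformation would contradict the relevant conjecture. □

### A.6 Proofs of Propositions 3.1 and 4.3

*Proof of Proposition 3.1.* The matrix $\boldsymbol J$ has eigenvalues $\nu_j=2+2\cos\frac{\pi j}{T+1}$, and its unit eigenvectors have entries $\sqrt{2/(T+1)}\sin\frac{\pi jt}{T+1}$. With $\nu_{T+1}=0$,
$$\nu_j-\nu_{j+1}=4\sin\frac{(2j+1)\pi}{2T+2}\,\sin\frac{\pi}{2T+2}\asymp\frac{\min(j,T+1-j)}{T^2}.$$

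By Chernoff's bound, whp $|B_t|=n(1+O(T^{-3}))$ for all $t$. In Model S, likewise $|B_\sigma|=(n/q)(1+O(T^{-3}))$ for all $\sigma$.

In Model G, write $\boldsymbol A^*$ in the basis of normalized block indicators. It is within $O(T^{-3})$ of $\boldsymbol J$ in operator norm, and it vanishes on the orthogonal complement. In Model S, use the normalized slot indicators. Then $\boldsymbol A^*$ is within $O(T^{-3})$ of $5\boldsymbol I+\boldsymbol J\otimes(\mathbf 1\mathbf 1^\top/q)$, and it is the identity on the complement.

The Weyl and Davis–Kahan inequalities give part 1 and the first claim of part 2. The second claim follows because the squared sines are symmetric under $t\mapsto T+1-t$.

For part 3, standard Gaussian concentration and a union bound over supports give $\rho(\boldsymbol E,s)=O(\sqrt{s\log d/N})$ whp, for $s\le N/\log d$. For $c\ge0$ and $R\ge T^{6c+6}$, it follows that
$$\rho(\boldsymbol E,\kappa^c\bar r)/\Delta=O\big(T^{c+5/2}\sqrt{\log d/R}\big)=o(T^{-2c}).\qquad\square$$

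*Proof of Proposition 4.3.* For part 1, condition on the slots. Gaussian tails in Model G, and Bernstein's inequality in Model S, show that whp
$$(\boldsymbol A\mathbf 1_{B_t})_i=\frac{|B_t|}{n}\mathbf 1\{i\in B_{t+1}\}+O\big(\sqrt{\log d/R}\big)$$
for all $t<T$ and all $i\notin B_1\cup\dots\cup B_t$. Thresholding at $1/2$ recovers $B_{t+1}$, and each such step has depth $O(\log d)$.

For part 2, put $\rho=\rho(\boldsymbol E,(\tau+2)r)$. The vector $\boldsymbol x_t$ is $(t+1)r$-sparse, and $\boldsymbol A^*\boldsymbol x_t$ is $r$-sparse. Restrict $\boldsymbol A\boldsymbol x_t$ to the union of the supports of $\boldsymbol A^*\boldsymbol x_t$ and $\mathrm{Trunc}_r(\boldsymbol A\boldsymbol x_t)$. The truncation is a best $r$-sparse approximation of this restriction, so for $t<\tau$,
$$\|\mathrm{Trunc}_r(\boldsymbol A\boldsymbol x_t)-\boldsymbol A^*\boldsymbol x_t\|\le2\rho\|\boldsymbol x_t\|.$$
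With $U_t$ the Chebyshev polynomials of the second kind, it follows that
$$\boldsymbol x_t=U_t(\boldsymbol A^*/\lambda)\boldsymbol u+\sum_{s<t}U_{t-1-s}(\boldsymbol A^*/\lambda)\boldsymbol\zeta_s,\qquad\|\boldsymbol\zeta_s\|\le\frac{4\rho}\lambda\|\boldsymbol x_s\|.$$

Write $\lambda_1/\lambda=\cosh\vartheta$ and $\Lambda=(1-e^{-2\vartheta})^{-1}$, so that $1/\vartheta\asymp\Lambda\asymp\sqrt\kappa$. Then
$$U_t(\cosh\vartheta)=\Lambda e^{t\vartheta}\big(1-e^{-2(t+1)\vartheta}\big).$$
The other eigenvalues of $\boldsymbol A^*/\lambda$ lie in $[0,1]$, where $|U_t|\le t+1\le U_t(\cosh\vartheta)$.

Take $\tau=\lceil C\sqrt\kappa\log(1/\epsilon)\rceil$ with $C$ large, and let $\eta=8\tau\Lambda\rho/\lambda=O(\rho\Delta^{-1}\log(1/\epsilon))$. The claim is trivial if $\eta>1$. Otherwise, induction on $t$ shows that the sum over $s$ has norm at most $\eta\Lambda e^{t\vartheta}$, and that $\|\boldsymbol x_t\|\le2\Lambda e^{t\vartheta}$. Therefore
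$$\frac{\boldsymbol x_\tau}{\Lambda e^{\tau\vartheta}}=\langle\boldsymbol u,\boldsymbol v_1^*\rangle\,\boldsymbol v_1^*+O(\epsilon+\eta).$$
Dividing by $\langle\boldsymbol u,\boldsymbol v_1^*\rangle\ge1/2$ completes the proof. □
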